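\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\DP}{\operatorname{DP}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{\bf Neural Network Machine Regression with Truncated Gates: Exact Selection of Synergistic Effects at the Minimax Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Network Machine Regression (NNMR) fits a ReLU network under $\ell_1$ penalties on input gates and on the distance of each layer from the identity. Its existing theory bounds the gates of irrelevant predictors when the dimension $p$ is polylogarithmic in the sample size $n$, and relies on quadratic growth of the risk in the weights. We study the same criterion with the first layer normalized and the gates truncated, as they are in the NNMR algorithm. With no growth condition and for any design, the minimizer selects exactly the relevant predictors outside an event of exponentially small probability. For compositions of H\"older functions with smoothness index $\gamma$, a squared signal of order $n^{-2\gamma/(2\gamma+1)}+n^{-1}\log p$ suffices. The risk is then of order $n^{-2\gamma/(2\gamma+1)}$, free of $p$ and of logarithms, and one architecture with one depth penalty serves a whole interval of $\gamma$. We also prove that no procedure succeeds with a signal of smaller order once the model contains a certain pure interaction of two smooth components. For such synergistic effects selection is as hard as estimation, and NNMR is rate optimal for both.
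\end{abstract}

\section{Introduction}

Studies of diet, environmental exposure or gene expression record many candidate predictors, of which few are expected to matter. Those few may act only in combination, so that none has a visible effect of its own. An analyst then needs to know how strong a joint effect must be before its predictors can be identified, and whether a given method identifies them at that strength.

In linear models with a bounded number of relevant predictors, the critical squared signal is of order $n^{-1}\log p$ (Wainwright, 2009). For a smooth function of $d$ unknown coordinates, Yang and Tokdar (2015) found the minimax estimation risk. Comminges and Dalalyan (2012) showed that selection over a Sobolev ball is governed by a testing rate, which is smaller than the estimation rate unless $\log p$ is large. Neural networks are usually motivated by compositional models (Schmidt-Hieber, 2020), and for these we know of no sharp selection threshold.

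Networks have been made sparse in their inputs by gates (Li, Chen and Wasserman, 2016) and by group penalties (Feng and Simon, 2017). Selection consistency is known for a fixed analytic network (Dinh and Ho, 2020), and under Hessian or separation conditions on the parameter space (Chen et al., 2021; Li et al., 2026). Tan, Liu and Lin (2026) allow $\log p=o(n^a)$ for some $a<1$. They assume lower bounds on the nonzero weights of a best approximating network and on the fitted penalty, and their risk bound loses logarithmic factors. Fan and Gu (2024) use a clipped $\ell_1$ selection layer and obtain the minimax prediction rate up to logarithms.

Zhang, Zhou and Song (2026) proposed NNMR, which joins input gates to the depth penalty of Tan, Zhou and Lin (2024). Their main theorem concerns the squared norm of the irrelevant gates and the squared distance from the fitted parameters to the set of optimal ones. It bounds the expectations of both by a multiple of
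\begin{equation}\label{eq:old}
\log^2 n\,\{n^{-1}\log\mathcal N+\text{approximation error}\},
\end{equation}
where $\mathcal N$ is a covering number of the network class on all $p$ inputs. Their supporting lemma takes $p=O(\log^c n)$, and their proof assumes that the excess risk dominates that squared distance.

This paper strengthens that theorem in three ways, after fixing the scale of the gates as explained in Section~\ref{sec:vs}. First, the irrelevant gates are exactly zero with high probability, and their expected squared norm is exponentially small. We allow $\log p$ to be a small multiple of $n$. We assume nothing about the curvature of the risk, and the design enters only through the signal strength.

Second, the depth penalty by itself balances bias and variance. We show that a network with $\cS$ weights and depth penalty $R$ approximates a compositional function with squared error of order $(\cS R)^{-2\gamma}$. As a result, NNMR attains the rate $n^{-2\gamma/(2\gamma+1)}$ without knowing $\gamma$ within an interval, even for networks so deep that the bound obtained from \eqref{eq:old} does not tend to zero. Rates without logarithms were obtained earlier by Ou and B\"olcskei (2024) for Lipschitz functions and by Nagler (2026) for H\"older balls. Those results concern fixed dimension and a network sized according to the smoothness.

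Third, our signal condition is sharp. For an explicit interaction of two H\"older functions, every selector fails below a constant multiple of $n^{-2\gamma/(2\gamma+1)}+n^{-1}\log p$. The gap between selection and estimation seen over smoothness balls therefore closes, and NNMR attains the minimax threshold.

\section{Methodology}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in[0,1]^p\times\mathbb R$. Put $g^*(x)=\E(Y\mid X=x)$ and $\varepsilon=Y-g^*(X)$. We write $\|g\|^2=\E g(X)^2$, so that $\|g-g^*\|^2$ is the excess risk. The norm $\|\cdot\|_1$ of a vector or matrix is the sum of its absolute entries, and $[p]=\{1,\dots,p\}$.

\subsection{Neural Network}

A gated network with $\cD$ hidden layers of width $\cW$ computes
\[
g_{\alpha,\theta}(x)=h_{\cD}\circ\sigma\circ h_{\cD-1}\circ\cdots\circ\sigma\circ h_0(\alpha\odot x),\qquad h_l(v)=W_lv+c_l .
\]
Here $\sigma(v)=\max(v,0)$ acts coordinatewise, $(\alpha\odot x)_j=\alpha_jx_j$, and $\theta$ collects the $W_l$ and $c_l$. We call $\cS=\cW^2\cD$ the size. It does not involve $p$.

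\subsection{Variable Selection}\label{sec:vs}

For $\lambda_1,\lambda_2>0$, the NNMR criterion and its depth penalty are
\begin{equation}\label{eq:crit}
\begin{gathered}
\frac1n\sum_{i=1}^n\{Y_i-g_{\alpha,\theta}(X_i)\}^2+\lambda_1\|\alpha\|_1+\lambda_2\DP(\theta),\\
\DP(\theta)=\sum_{l=1}^{\cD}\bigl(\|W_l-I\|_1+\|c_l\|_1\bigr),
\end{gathered}
\end{equation}
where $I=(1,0,\dots,0)$ in the output layer.

The scale of the gates has to be fixed. Replacing $(\alpha,W_0)$ by $(\alpha/2,2W_0)$ keeps the function and halves the gate penalty, so \eqref{eq:crit} has no unconstrained minimizer with $\alpha\ne0$. Bounding $W_0$ is not enough, because the relevant gates then collapse with the others (Corollary~\ref{cor:untr}). The algorithm of Zhang, Zhou and Song sets small gates to zero, and we make this truncation part of the estimator. We call $(\alpha,\theta)$ \emph{admissible} if
\begin{itemize}
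\item[(A1)] for each $j$, either $\alpha_j=0$ or $|\alpha_j|\ge1$;
\item[(A2)] the entries of $W_0$ and $c_0$ lie in $[-1,1]$, and $|g_{\alpha,\theta}|\le\cB$ on $[0,1]^p$.
\end{itemize}
The level $1$ is a choice of units: truncation at $\tau_1$, with $W_0$ bounded by $1/\tau_1$, is the same problem with $\lambda_1\tau_1$ in place of $\lambda_1$. Every network function bounded by $\cB$ has an admissible representation, since a scale factor can be moved from the first layer to the second.

The admissible set is closed and \eqref{eq:crit} is continuous and coercive on it. We let $(\hat\alpha,\hat\theta)$ be a measurable global minimizer over this set, and write $\hat g=g_{\hat\alpha,\hat\theta}$ and $\hat A=\{j:\hat\alpha_j\ne0\}$. Under (A1) the gate penalty dominates the number of selected predictors, which lets us argue as in penalized model selection (Barron, Birg\'e and Massart, 1999).

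\section{Theory}

We use the following conditions.
\begin{itemize}
\item[(C1)] The function $g^*$ depends only on $x_A$, where $A\subseteq[p]$ has $d$ elements and $1\le d\le n$. Its signal strength is
\[
\tau_d^2=\min_{T\ne A,\ |T|\le d}\E\{g^*(X)-\E(Y\mid X_T)\}^2 .
\]
\item[(C2)] $\E\{\exp(|\varepsilon|/\nu)\mid X\}\le2$ for some $\nu\ge\max(1,\cB)$.
\item[(C3)] $|g^*|\le\cB$, $n\ge3$ and $\cS\le n$.
\end{itemize}
Each $T$ in (C1) omits a member of $A$. Hence $\tau_d^2$ is at least $\min_{j\in A}\E\{g^*(X)-\E(Y\mid X_{-j})\}^2$, the mean square version of the signal in Zhang, Zhou and Song. Let $\alpha^*$ be the indicator vector of $A$, and let $\hat\alpha_c$ be the part of $\hat\alpha$ outside $A$. With $\log_+=\max(\log,0)$, define
\begin{gather*}
\kappa=\log_+\frac{768\nu^2\cS}{n\lambda_2},\qquad \rho_n=\frac{\nu^2\cS(\log n+\cD\kappa)}{n},\\
\cE_n=\min\bigl\{\|g_{\alpha^*,\theta}-g^*\|^2+\lambda_2\DP(\theta):(\alpha^*,\theta)\text{ admissible}\bigr\}.
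\end{gather*}

\begin{theorem}\label{th:main}
There are universal constants $C,c>0$ for which the following hold under (C1)--(C3).
\begin{itemize}
\item[(i)] If $\lambda_1\ge C(\rho_n+\nu^2n^{-1}\log p)$, then $\E\|\hat g-g^*\|^2\le C(\cE_n+d\lambda_1)$.
\item[(ii)] If $C(\cE_n+d\rho_n+d\nu^2n^{-1}\log p)\le\lambda_1\le\tau_d^2/(4d)$, then
\begin{gather*}
\Pr(\hat A\ne A)+\E\|\hat\alpha_c\|_2^2\le\exp(-cn\lambda_1/\nu^2),\\
\E\|\hat g-g^*\|^2+\lambda_1\E\bigl\|\,|\hat\alpha|-\alpha^*\bigr\|_1\le C(\cE_n+d\rho_n).
\end{gather*}
\end{itemize}
\end{theorem}

The last bound does not contain $p$. When $\lambda_2\ge768\nu^2\cS/n$, its stochastic term is $\rho_n=\nu^2\cS\log n/n$. The corresponding term derived from \eqref{eq:old} is $\cS\cD\log\cS\log^2n/n$, with $p\cW$ added to the size.

Zhang, Zhou and Song assume that $Y$ is sub-Gaussian unconditionally, and this case reduces to ours. If $\E\exp(\varepsilon^2/K^2)\le2$, then $\E\{\exp(\varepsilon^2/K^2)\mid X\}>n^4$ with probability at most $2n^{-4}$. Replacing $Y$ by $g^*(X)$ on that event preserves $g^*$ and $\tau_d$, and changes the sample with probability at most $2n^{-3}$. Jensen's inequality then gives (C2) with $\nu^2=O(\log n)$. The bounds on the risk and on $\Pr(\hat A\ne A)$ follow with this $\nu$ and an additional $O(n^{-3})$.

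Under the growth inequality used in their proof, our risk bounds also bound the squared distance to the optimal parameters. We do not assume that inequality, since it can fail for a single unit. With $X$ uniform on $[0,1]$ and $g^*=0$, the unit $\sigma(x-1+u)$ has excess risk $u^3/3$, while its squared distance from the optimal parameters is of order $u^2$.

We next specify the regression function. Let $s$ be the largest integer smaller than $\beta>0$. The ball $\cH_\beta([0,1]^m,B_0)$ contains the functions whose derivatives up to order $s$ are bounded by $B_0$ and whose derivatives of order $s$ are $(\beta-s)$-H\"older with constant $B_0$. A \emph{composition class} $\cC$ consists of the functions
\[
g^*(x)=f_q\circ\cdots\circ f_0(x_A),
\]
where $d_0=d$, $f_i:[0,1]^{d_i}\to[0,1]^{d_{i+1}}$ for $i<q$, and $f_q:[0,1]^{d_q}\to[-\cB,\cB]$. Each component of $f_i$ is either a function in $\cH_{\beta_i}([0,1]^{m_i},B_0)$ of $m_i$ of its arguments, or one of a fixed finite list of ReLU networks, such as a maximum. With an empty list this is the model of Schmidt-Hieber (2020). Put
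\[
\gamma=\min_{0\le i\le q}\frac{\beta_i}{m_i}\prod_{l>i}(\beta_l\wedge1),\qquad r_n^2=n^{-2\gamma/(2\gamma+1)} .
\]
A H\"older ball has $q=0$ and $\gamma=\beta/d$, and $r_n^2$ is then the minimax risk for known $A$ (Stone, 1982). In the next three statements, $C$, $c$ and the constants implied by $\preceq$ depend only on $\cC$ and $\nu$.

\begin{theorem}\label{th:approx}
Suppose $\cW\ge C$ and $C\log\cS\le R\le\cD$. For every $g^*\in\cC$ and every law of $X$, there is an admissible $(\alpha^*,\theta)$ with
\[
\DP(\theta)\le R,\qquad \|g_{\alpha^*,\theta}-g^*\|^2\preceq(\cS R)^{-2\gamma}.
\]
\end{theorem}

The construction stores on the order of $\cS$ real numbers in layers very close to the identity, at a penalty of only $O(\log\cS)$. It spends the rest of the budget on reading about $R$ bits from the one number that the input selects.

\begin{corollary}\label{cor:rate}
Let (C1)--(C3) hold with $g^*\in\cC$. Take $\lambda_2=768\nu^2\cS/n$, and suppose
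\begin{equation}\label{eq:window}
\cW\ge C,\qquad \cD\ge C\log n,\qquad \cS\log n\le n^{1/(2\gamma+1)}\le\cS\cD .
\end{equation}
\begin{itemize}
\item[(i)] If $\lambda_1=C(\cS\log n+\log p)/n$ or $\lambda_1=C(r_n^2+n^{-1}\log p)$, then
\[
\E\|\hat g-g^*\|^2\preceq r_n^2+n^{-1}\log p .
\]
\item[(ii)] If $C(r_n^2+n^{-1}\log p)\le\lambda_1\le\tau_d^2/(4d)$, then
\[
\Pr(\hat A\ne A)+\E\|\hat\alpha_c\|_2^2\le e^{-cn\lambda_1},\qquad \E\|\hat g-g^*\|^2\preceq r_n^2 .
\]
\end{itemize}
\end{corollary}

The choice $\cW=\lceil\log n\rceil$, $\cD=\lceil n^a\rceil$ satisfies \eqref{eq:window} for large $n$ whenever $a<1/(2\gamma+1)\le2a$. Thus $a=1/2$ serves every class with $\gamma<1/2$, although $\cS\cD>n$. If $\tau_d$ is bounded away from zero and $\log p=o(n)$, then $\lambda_1=1/\log n+(n^{-1}\log p)^{1/2}$ eventually satisfies (ii), and neither penalty level depends on $\gamma$, $d$ or $\tau_d$.

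The next corollary treats gates that are not truncated. By \eqref{eq:window}, its range of $p$ includes all polylogarithmic dimensions.

\begin{corollary}\label{cor:untr}
In the setting of Corollary~\ref{cor:rate}, let $p\le\cW\cD$ and $\nu^2/n\le\lambda_1\le1$. If \eqref{eq:crit} is minimized under (A2) alone, then
\[
\E\|\hat g-g^*\|^2\preceq r_n^2,\qquad \E\|\hat\alpha\|_2^2\preceq r_n^4/\lambda_1^2 .
\]
\end{corollary}

At $\lambda_1=r_n$ this gives the gate bound of Zhang, Zhou and Song with all logarithms removed. However, it holds for the whole vector $\hat\alpha$. Without truncation, therefore, no fixed cutoff on the gates recovers $A$.

We turn to optimality. Let $d=2m$, split $A$ into sets $A_1,A_2$ of size $m$, and consider
\begin{equation}\label{eq:syn}
g^*(x)=h\{f(x_{A_1}),f'(x_{A_2})\},\qquad h(u,v)=|u+v-1|-|u-v|,
\end{equation}
where $f,f'\in\cH_\beta([0,1]^m,1)$ take values in $[0,1]$. The link $h$ is positive when the two scores lie on the same side of $1/2$ and negative when they lie on opposite sides. These functions belong to a composition class with $\gamma=\beta/m$: take $q=1$, $m_1=2$, $\beta_1=\max(1,2\beta/m)$ and the list $\{h\}$. If $m\ge2\beta$, no list is needed, because $h$ is Lipschitz.

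\begin{theorem}\label{th:lower}
For $\beta>0$, $m\ge1$ and $\gamma=\beta/m$, there is $c=c(\beta,m)>0$ with the following property. Let $p>2m$ and $\delta_n^2=c\{r_n^2+\min(1,n^{-1}\log p)\}$. Let $\mathcal P$ be the set of laws with $X$ uniform on $[0,1]^p$, $Y\in\{-1,1\}$, $g^*$ of the form \eqref{eq:syn} and $\tau_d\ge\delta_n$. Then every selector $\tilde A$ and every estimator $\tilde g$ satisfy
\[
\inf_{\mathcal P}\Pr(\tilde A=A)\le p^{-1/4},\qquad \sup_{\mathcal P}\E\|\tilde g-g^*\|^2\ge\delta_n^2/20 .
\]
If $\gamma\ge1/2$, the same holds with standard Gaussian errors in place of binary responses.
\end{theorem}

These laws satisfy (C2) with $\cB=1$ and $\nu=3$. Suppose $\log p\le n$. For any composition class of index $\beta/m$ that contains \eqref{eq:syn}, Corollary~\ref{cor:rate} and Theorem~\ref{th:lower} show that both the critical squared signal for exact selection and the minimax risk are of order
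\[
n^{-2\gamma/(2\gamma+1)}+n^{-1}\log p .
\]
A single NNMR fit, with $\lambda_1$ of this order, attains both.

\section{Discussion}

With the scale of the gates fixed, the two NNMR penalties have separate roles. The gate penalty pays for the search over subsets. The depth penalty pays for the precision at which the weights are used. In our approximating networks a positive fraction of the layers differ slightly from the identity, so we do not impose the layer truncation of the NNMR algorithm and make no claim about recovering a depth.

The results have several limits. They concern global minimizers, as does the theorem they improve. The hidden weights are controlled only through the function they compute. Adaptation is proved within \eqref{eq:window}, and the choice of $\lambda_1$ that reaches the selection threshold uses $\gamma$. Finally, we do not claim that this threshold is optimal for a plain H\"older ball with small $\log p$, where selectors based on tests can do better.

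\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Barron, A., Birg\'e, L. and Massart, P. (1999). Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields} 113, 301--413.

Bartlett, P., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10, 2159--2173.

Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

Chen, Y., Gao, Q., Liang, F. and Wang, X. (2021). Nonlinear variable selection via deep neural networks. \emph{J. Comput. Graph. Statist.} 30, 484--492.

Comminges, L. and Dalalyan, A. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. \emph{Ann. Statist.} 40, 2667--2696.

Dinh, V. and Ho, L. S. T. (2020). Consistent feature selection for analytic deep neural networks. \emph{NeurIPS}.

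E, W., Ma, C. and Wang, Q. (2019). A priori estimates of the population risk for residual networks. arXiv:1903.02154.

Fan, J. and Gu, Y. (2024). Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. \emph{J. Amer. Statist. Assoc.} 119.

Feng, J. and Simon, N. (2017). Sparse-input neural networks for high-dimensional nonparametric regression and classification. arXiv:1711.07592.

Ingster, Yu. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Li, H., Wang, T., Zhang, S. and Ma, S. (2026). Deep multitask learning for mixed-type outcomes with shared sparsity. arXiv:2607.00995.

Li, Y., Chen, C.-Y. and Wasserman, W. (2016). Deep feature selection: theory and application to identify enhancers and promoters. \emph{J. Comput. Biol.} 23, 322--336.

Long, P. and Sedghi, H. (2020). Generalization bounds for deep convolutional neural networks. \emph{ICLR}.

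Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

Ou, W. and B\"olcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

Perry, A., Wein, A., Bandeira, A. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2416--2451.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48, 1875--1897.

Siegel, J. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.} 24.

Stein, E. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.

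Tan, Z., Liu, L. and Lin, H. (2026). Minimal sufficient representations for self-interpretable deep neural networks. arXiv:2603.24041.

Tan, Z., Zhou, L. and Lin, H. (2024). Generative adversarial learning with optimal input dimension and its adaptive generator architecture. arXiv:2405.03723.

Wainwright, M. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory} 55, 5728--5741.

Yang, Y. and Tokdar, S. (2015). Minimax-optimal nonparametric regression in high dimensions. \emph{Ann. Statist.} 43, 652--674.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 103--114.

Yarotsky, D. and Zhevnerchuk, A. (2020). The phase diagram of approximation rates for deep neural networks. \emph{NeurIPS}.

Zhang, J., Zhou, L. and Song, P. (2026). Neural Network Machine Regression (NNMR): a deep learning framework for uncovering high-order synergistic effects. arXiv:2602.02172.
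\par}

\section*{Appendix}
\subsection*{Proofs of Theorems}

Write $P_n$ for the sample average and $Z_g=\{Y-g(X)\}^2-\{Y-g^*(X)\}^2$, so that $\E Z_g=\|g-g^*\|^2$. Let $\Omega_0=\{P_n|\varepsilon|\le2\nu\}$. By (C2) and Markov's inequality, $\Pr(\Omega_0^c)\le2^ne^{-2n}\le e^{-n}$.

\pf{Theorem~\ref{th:main}}
The zero function has an admissible representation with zero penalty. Comparing with it gives
\begin{equation}\label{eq:apriori}
\lambda_1\|\hat\alpha\|_1+\lambda_2\DP(\hat\theta)\le2\nu P_n|Y| .
\end{equation}
Since $\lambda_1\ge\nu^2/n$, we have $\|\hat\alpha\|_1\le6n$ and $\lambda_2\DP(\hat\theta)\le6\nu^2$ on $\Omega_0$. Also $\E\|\hat\alpha\|_1^4\le Cn^4$.

Now compare with a pair $(\alpha^*,\theta)$ attaining $\cE_n$. Apply Lemma~\ref{le:dev}(a) to that pair and Lemma~\ref{le:dev}(b) to the estimator, with $C_1$ and $\lambda_U$ as defined there. For $0<t\le n$, with probability at least $1-4e^{-t}$, each $U\in\{[p],A\}$ that contains $\hat A$ satisfies
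\begin{equation}\label{eq:basic}
\tfrac12\|\hat g-g^*\|^2+(\lambda_1-\lambda_U)\|\hat\alpha\|_1\le\tfrac32\cE_n+d\lambda_1+C_1\rho_n+96\nu^2t/n .
\end{equation}
For (i), take $U=[p]$, note that $\lambda_1\ge\lambda_{[p]}$, and integrate over $t$. Values $t>n$ cause no difficulty, because $\|\hat g-g^*\|^2\le4\nu^2$.

For (ii), a large enough $C$ in the hypothesis gives
\[
\tfrac32\cE_n+C_1\rho_n+(d+1)\lambda_{[p]}\le\lambda_1/4 .
\]
Put $t_0=n\lambda_1/(384\nu^2)$. Then $t_0\le n$, since $\lambda_1\le\tau_d^2\le\nu^2$. Let $\Omega_1$ be the event on which \eqref{eq:basic} holds with $t=t_0$. On $\Omega_1$,
\[
\tfrac12\|\hat g-g^*\|^2+(\lambda_1-\lambda_{[p]})\|\hat\alpha\|_1\le(d+1)(\lambda_1-\lambda_{[p]})-\lambda_1/2 .
\]
Thus $\|\hat\alpha\|_1<d+1$, and (A1) gives $|\hat A|\le d$. Moreover $\|\hat g-g^*\|^2\le(2d+1)\lambda_1<\tau_d^2$. Since $\hat g$ is a function of $x_{\hat A}$, the definition of $\tau_d$ forces $\hat A=A$. By the Cauchy--Schwarz inequality,
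\[
\Pr(\hat A\ne A)+\E\|\hat\alpha_c\|_2^2\le4e^{-t_0}+Cn^2e^{-t_0/2}.
\]
The hypothesis makes $t_0$ exceed any prescribed universal multiple of $\log n$, so the right side is at most $e^{-t_0/4}$.

On $\Omega_1$ we may use \eqref{eq:basic} with $U=A$, and $\|\,|\hat\alpha|-\alpha^*\|_1=\|\hat\alpha\|_1-d<1$. Also $\lambda_A\le\lambda_1/2$, and $\lambda_A\le2C_1\rho_n$ because $d\le n$. Let $V=\|\hat g-g^*\|^2+\lambda_1\|\,|\hat\alpha|-\alpha^*\|_1$. Subtracting $d(\lambda_1-\lambda_A)$ from both sides of \eqref{eq:basic} shows that
\[
V1_{\Omega_1}\le3\cE_n+6C_1d\rho_n+192\nu^2t/n
\]
with probability at least $1-4e^{-t}$. This extends to $t>n$, since $V1_{\Omega_1}\le5\nu^2$. Integrate over $t$ and add $\E V1_{\Omega_1^c}\le C\nu^2ne^{-t_0/2}\le C\rho_n$.\done

\noindent\textbf{Programs.} A \emph{program} is a sequence of steps $v\mapsto\sigma(Wv+c)$ acting on nonnegative vectors, whose coordinates we call \emph{registers}. Its \emph{length} is the number of steps and its \emph{cost} is $\sum(\|W-I\|_1+\|c\|_1)$. A register whose row is that of $I$, with zero bias, keeps its value at no cost. A signed number is stored as its positive and negative parts.

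An \emph{operation} assigns to a register an expression of bounded size built from affine maps with bounded coefficients, $\sigma$, $\min$ and $\max$. Such an expression is a ReLU network of bounded size. An operation is therefore a program of bounded length and cost, which overwrites a bounded number of scratch registers. Clipping and resetting to zero are operations. Multiplication by a constant in $[1,2^k]$ takes $k$ operations.

\pf{Theorem~\ref{th:approx}}
Let $q_0$ be the total number of components of $f_0,\dots,f_q$. Let $w$ and $L$ be the largest powers of two with $4w\le\cW$ and $2q_0L\le\cD$. Put $R'=R/C'$ for a large constant $C'$. Then $N=w^2LR'$ is of order $\cS R$, and $R'\ge\log_2(2wL)$ if the constant in the theorem is large enough.

The gates $\alpha^*$ and a matrix $W_0$ of zeros and ones copy $x_A$ into $d$ registers, leaving the others zero. We then compute the components in order. A listed network is one operation. For a H\"older component we use Lemma~\ref{le:one} with budget $R'$, with $a=2\gamma$, and with $\Pi$ equal to the law of the current contents of its input registers. We clip intermediate results to $[0,1]$ and the final result to $[-\cB,\cB]$. The output layer reads that result at cost at most $3$.

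The components share their working registers, so $2w+C\le\cW$ registers suffice. For large $C'$, the length is at most $q_0L+CR'\le\cD-1$ and the total cost is at most $CR'\le R$. Padding with identity layers and unused registers gives an admissible network with $\DP(\theta)\le R$.

Outside an event of probability $CN^{-2\gamma}$, every component receives an input in its set $G$ and so leaves the working registers clean for the next. The largest error $\Delta_i$ at level $i$ then satisfies
\[
\Delta_i\le C\bigl(\Delta_{i-1}^{\beta_i\wedge1}+N^{-\beta_i/m_i}\bigr),\qquad\Delta_{-1}=0 .
\]
Hence $\Delta_q\le CN^{-\gamma}$. On the exceptional event the error is at most $2\cB$.\done

\pf{Corollary~\ref{cor:rate}}
Here $\kappa=0$, so $\rho_n=\nu^2\cS\log n/n\le\nu^2r_n^2$. Take $R=\max\{C\log n,\,n^{1/(2\gamma+1)}/\cS\}$. By \eqref{eq:window}, $R\le\cD$ and $\cS R$ is of order $n^{1/(2\gamma+1)}$. Theorem~\ref{th:approx} gives $\cE_n\preceq(\cS R)^{-2\gamma}+\cS R/n\preceq r_n^2$. Now apply Theorem~\ref{th:main}.\done

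\pf{Corollary~\ref{cor:untr}}
With $R$ as above, apply Theorem~\ref{th:approx} with depth $\lceil\cD/2\rceil$ and budget $R/2$. Replace the gates by $\alpha^*/n$, and restore the $d$ inputs in $\lceil\log_2n\rceil$ additional steps of cost at most $d$ each. For this network, padded to depth $\cD$, the squared error and both penalties are $O(r_n^2)$. Parts (a) and (c) of Lemma~\ref{le:dev}, with \eqref{eq:apriori}, show that for $0<t\le n$,
\[
\|\hat g-g^*\|^2+\lambda_1\|\hat\alpha\|_1\le C(r_n^2+t/n)
\]
with probability at least $1-3e^{-t}$. For $t>n$ this follows from \eqref{eq:apriori} and $\Pr(P_n|\varepsilon|>2\nu t/n)\le e^{-t}$. Integration bounds the first two moments.\done

\pf{Theorem~\ref{th:lower}}
We use the second moment method of nonparametric testing (Ingster and Suslina, 2003) with a sign pattern of rank one, as in spiked matrix models (Perry et al., 2018).

Fix a nonzero smooth $\psi$ with compact support in $(0,1)^m$ and $0\le\psi\le1/2$. Divide $[0,1]^m$ into $k=K^m$ equal cubes, and let $\psi_i$ be the copy of $\psi$ rescaled to cube $i$. For $\xi\in\{-1,1\}^k$ put $f_\xi=1/2+a\sum_i\xi_i\psi_i$. There is $c_0=c_0(\beta,m)\le1/2$ such that $f_\xi\in\cH_\beta([0,1]^m,1)$ whenever $0<a\le c_0K^{-\beta}$. For each set $A$ of size $2m$, fix a split into $A_1,A_2$. Since $|u+v|-|u-v|=2\operatorname{sgn}(uv)\min(|u|,|v|)$, inserting $f_\xi$ and $f_\zeta$ in \eqref{eq:syn} gives
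\[
g_{A,\xi,\zeta}(x)=2a\sum_{i,j}\xi_i\zeta_j\min\{\psi_i(x_{A_1}),\psi_j(x_{A_2})\}.
\]

The function $\Psi(y,y')=2\min\{\psi(y),\psi(y')\}$ is continuous and nonzero, and it vanishes when any coordinate is near $0$. Its expected conditional variance given all coordinates but one is therefore at least some $c_1>0$. Conditioning also on the pair of cubes can only lower an expected conditional variance. Hence every $g_{A,\xi,\zeta}$ has $\tau_d^2\ge c_1a^2$.

Let $P_0$ be the law of the sample when $g^*=0$. Under $g^*=g$, one observation has relative density $1+yg(x)$. Let $P_A$ be the mixture over uniform $(\xi,\zeta)$, and let $L_A=dP_A/dP_0$. If $g,g'$ are independent draws from this prior, then
\[
\E_0L_A^2=\E(1+\langle g,g'\rangle)^n\le\E e^{n\langle g,g'\rangle}=\E e^{bZ_1Z_2},\qquad b=\frac{na^2}{k}\int\Psi^2\le\frac{na^2}{k}.
\]
Here $Z_1$ and $Z_2$ are independent, and each is $k^{-1/2}$ times a sum of $k$ independent signs.

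Consider two choices. If $K=\lceil n^{1/(2\beta+m)}\rceil$ and $a=c_0K^{-\beta}$, then $b\le1/4$. Since $\E e^{uZ_i}\le e^{u^2/2}$, replacing $Z_1$ and $Z_2$ in turn by standard normal variables gives $\E_0L_A^2\le(1-b^2)^{-1/2}$. If $K=1$ and $a^2=c_0^2\min(1,n^{-1}\log p)$, then $\E_0L_A^2\le e^{na^2}\le p^{1/4}$. In both cases $\E_0L_A^2\le\sqrt p$, because $p\ge3$. Use the choice with the larger $a$. For small $c$ we have $c_1a^2\ge\delta_n^2$, so all these laws belong to $\mathcal P$.

There are at least $p$ sets $A$, and one of them has $P_0(\tilde A=A)\le1/p$. By the Cauchy--Schwarz inequality, $P_A(\tilde A=A)\le p^{-1/4}$. The same bound then holds for some $(\xi,\zeta)$.

Given $\tilde g$, let $\tilde A$ be the set indexing a member of this finite family nearest to $\tilde g$. Members with different sets are at least $\delta_n$ apart, so $\tilde A\ne A$ implies $\|\tilde g-g^*\|\ge\delta_n/2$. The worst risk is thus at least $(1-3^{-1/4})\delta_n^2/4\ge\delta_n^2/20$.

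For Gaussian errors, $1+\langle g,g'\rangle$ is replaced by $\int e^{gg'}\le1+\langle g,g'\rangle+a^4$. The bounds on $\E_0L_A^2$ acquire a factor $e^{na^4}$. This is at most $e^{1/16}$ for the first choice when $2\beta\ge m$, and at most $p^{1/4}$ for the second. So $\E_0L_A^2\le\sqrt p$ still holds.\done

\subsection*{Lemmas}

The first lemma counts parameters in a ball around a reference network, as in Long and Sedghi (2020). Put $\ell(r)=\cD\log(1+r/\cD)$.

\begin{lemma}\label{le:cover}
Let $\mathcal F(T,k,r)$ consist of the functions $g_{\alpha,\theta}$ satisfying (A2), with $\alpha$ zero outside $T$, $\|\alpha\|_1\le k$ and $\DP(\theta)\le r$. Put $M_k=1+\cW(k+1)$. Then $\mathcal F(T,k,r)$ contains a $1/n$-net in the supremum norm whose log-cardinality is at most
\[
(3\cS+\cW|T|)\bigl[2\ell(r)+\log\{3nM_k(M_k+r)\}\bigr].
\]
\end{lemma}

\pf{Lemma~\ref{le:cover}}
Let $\vartheta$ list the columns of $W_0\operatorname{diag}(\alpha)$ in $T$, the vector $c_0$, and $W_l-I$ and $c_l$ for $l\ge1$. It has at most $3\cS+\cW|T|$ entries, and $\|\vartheta\|_1\le M_k+r$. Put $a_l=\|W_l-I\|_1+\|c_l\|_1$. Concavity of the logarithm gives $\prod_{l\ge1}(1+a_l)\le e^{\ell(r)}$.

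Let $H_1,\dots,H_{\cD}$ be the hidden states and $H_{\cD+1}$ the output. Then $1+\|H_1\|_1\le M_k$ and $1+\|H_{l+1}\|_1\le(1+a_l)(1+\|H_l\|_1)$. For a second network in the class,
\[
\|H_{l+1}-H'_{l+1}\|_1\le(1+a'_l)\|H_l-H'_l\|_1+\bigl(\|W_l-W'_l\|_1+\|c_l-c'_l\|_1\bigr)(1+\|H_l\|_1).
\]
It follows that $\|g-g'\|_\infty\le M_ke^{2\ell(r)}\|\vartheta-\vartheta'\|_1$. Take a maximal $\delta$-separated set of parameters in $\ell_1$, with $\delta=e^{-2\ell(r)}/(nM_k)$. By comparison of volumes it has at most $\{1+2(M_k+r)/\delta\}^{3\cS+\cW|T|}$ elements.\done

\begin{lemma}\label{le:dev}
Assume (C2) and (C3), and let $t>0$. There is a universal $C_1\ge1$ for which the following hold.
\begin{itemize}
\item[(a)] For fixed $g$ with $|g|\le\cB$, each of the two inequalities
\[
\pm\bigl(P_nZ_g-\|g-g^*\|^2\bigr)\le\tfrac12\|g-g^*\|^2+48\nu^2t/n
\]
fails with probability at most $e^{-t}$.
\item[(b)] For nonempty $U\subseteq[p]$, put $\lambda_U=C_1(\rho_n+\nu^2n^{-1}\log|U|)$. On $\Omega_0$, outside an event of probability at most $e^{-t}$,
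\[
P_nZ_g\ge\tfrac12\|g-g^*\|^2-\lambda_U\|\alpha\|_1-\tfrac12\lambda_2\DP(\theta)-C_1\rho_n-48\nu^2t/n
\]
for all admissible $g=g_{\alpha,\theta}$ with $\alpha$ zero outside $U$, $\|\alpha\|_1\le6n$ and $\lambda_2\DP(\theta)\le6\nu^2$.
\item[(c)] If $p\le\cW\cD$, then (b) holds for $U=[p]$ without (A1) and with $\lambda_U$ replaced by $0$.
\end{itemize}
\end{lemma}

\pf{Lemma~\ref{le:dev}}
(a) We have $|Z_g|\le2|g-g^*|(\cB+|\varepsilon|)$ and $\E\{(\cB+|\varepsilon|)^j\mid X\}\le2e\,j!\,\nu^j$. So for $j\ge2$,
\[
\E|Z_g|^j\le\frac{j!}{2}\,v\,(4\nu^2)^{j-2},\qquad v=16e\nu^2\|g-g^*\|^2 .
\]
By Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10), each one-sided deviation exceeds $\sqrt{2vt/n}+4\nu^2t/n$ with probability at most $e^{-t}$. That quantity is at most $\frac12\|g-g^*\|^2+(16e+4)\nu^2t/n$, and $16e+4<48$.

(b) Given $(\alpha,\theta)$, let $k=\lceil\|\alpha\|_1\rceil$ and $r=\lfloor\DP(\theta)\rfloor+1$. By (A1), $k\le2\|\alpha\|_1$ and $\alpha$ has at most $k$ nonzero entries. Thus $g\in\mathcal F(T,k,r)$ for one of the at most $|U|^k$ subsets $T$ of $U$ of size $\min(k,|U|)$. Also $k\le6n$ and $r\le1+6\nu^2/\lambda_2\le1+ne^\kappa$. Hence $\log(1+r)$ and the logarithm of the number of pairs $(k,r)$ are at most $C(\log n+\kappa)$.

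Use Lemma~\ref{le:cover} and $\cW\ell(r)\le\cS\log(1+r)$. A union bound shows that, outside an event of probability $e^{-t}$, the lower bound in (a) holds at every point of every net, with $t$ increased by
\[
k\log|U|+8\cS\ell(r)+C(k+1)\cS(\log n+\kappa).
\]
Since $\log(1+x)\le\kappa+e^{-\kappa}x$ for $x\ge0$, we have $\ell(r)\le\cD\kappa+1+e^{-\kappa}\DP(\theta)$. The definition of $\kappa$ then gives
\[
48\nu^2\cdot8\cS\ell(r)/n\le C\rho_n+\tfrac12\lambda_2\DP(\theta).
\]
The other two terms contribute at most $C(\rho_n+\nu^2n^{-1}\log|U|)\|\alpha\|_1+C\rho_n$. On $\Omega_0$, passing from a net point to $g$ changes $P_nZ_g$ by at most $8\nu/n$ and $\|g-g^*\|^2$ by at most $4\nu/n$. Both are $O(\rho_n)$.

(c) Repeat the argument with only $T=[p]$ and $k=6n$. Now $3\cS+\cW p\le4\cS$, so $t$ is increased by at most $8\cS\ell(r)+C\cS(\log n+\kappa)$.\done

The next lemma spreads a piecewise linear interpolant along the depth, a device used for residual networks by E, Ma and Wang (2019). A rescaling then makes its cost logarithmic.

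\begin{lemma}\label{le:table}
Let $w,L\ge1$ be integers and let $\Gamma:[wL]\times[w]\to[0,1]$. There is a program with $2w+3$ registers, length at most $L+C\log(2wL)$ and cost at most $C\log(2wL)$ that maps $(z_1,z_2,0,\dots,0)$ to $(z_1,z_2,\Gamma(z_1,z_2),0,\dots,0)$ for all $(z_1,z_2)\in[wL]\times[w]$.
\end{lemma}

\pf{Lemma~\ref{le:table}}
Put $P=wL$ and $\Gamma(i,0)=0$. For $b\in[w]$ and $i\in[P]$ define
\[
D_b(i)=1+\Gamma(i,b)-\Gamma(i,b-1)\in[0,2],\qquad E_{b,i}=D_b(i)-2D_b(i-1)+D_b(i-2),
\]
with $D_b(0)=D_b(-1)=0$. Then $D_b(z)=\sum_{i=1}^PE_{b,i}\sigma(z-i+1)$ for $z\in[P]$, and every partial sum has absolute value at most $4P^2$. Besides $z_1,z_2$, use registers $v_a,u_b$ for $a,b\in[w]$ and an output register $o$. Assignments within a step are simultaneous.
\begin{enumerate}
\item Set $v_a\gets\sigma(v_a+z_1-a+1)$ and $u_b\gets\sigma(u_b+4P^2)$.
\item For $l=0,\dots,L-1$, set $u_b\gets\sigma(u_b+\sum_aE_{b,lw+a}v_a)$ and $v_a\gets\sigma(v_a-w)$.
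\item Set $u_b\gets\sigma(u_b-4P^2+2z_2-2b)$ and $v_b\gets\sigma(v_b+2z_2-2b)$.
\item Set $o\gets\sigma\{o+\sum_b(u_b-v_b)-z_2\}$, $u_b\gets\sigma(u_b-2w)$ and $v_b\gets\sigma(v_b-2w)$.
\end{enumerate}
Before round $l$ of stage 2, $v_a=\sigma(z_1-lw-a+1)$. After stage 2, therefore, $v_a=0$ and $u_b=4P^2+D_b(z_1)$. After stage 3, $u_b-v_b=D_b(z_1)1\{b\le z_2\}$ and $u_b,v_b\le2w$. Stage 4 gives $o=\Gamma(z_1,z_2)$ and $u=v=0$. This program has length $L+3$ and cost at most $CP^3$.

Assign level $0$ to $z_1,z_2$ and levels $1,2,3$ to $v,u,o$. Every nonzero entry of $W-I$ leads from a lower level to a higher one, and all biases are at positive levels. Let $\Sigma$ be the diagonal matrix with entries $P^{-3\cdot\mathrm{level}}$, and replace each step $(W,c)$ by $(\Sigma W\Sigma^{-1},\Sigma c)$. This divides the cost by at least $P^3$. Since $\Sigma$ commutes with $\sigma$ and fixes the initial state, the new program ends with $o=P^{-9}\Gamma(z_1,z_2)$. A further $\lceil9\log_2P\rceil$ steps, each of cost at most $1$, restore the scale.\done

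The last two lemmas use bit extraction (Bartlett, Maiorov and Meir, 1998) and a code with a bounded number of bits per cell on average. Codes of this kind appear in Yarotsky and Zhevnerchuk (2020), Siegel (2023) and Nagler (2026). Our concern is their cost under the depth penalty.

\begin{lemma}\label{le:code}
Let $K\ge1$, let $J\ge0$ be an integer, and let constants depend on $(\beta,m,B)$. There are $N_0\le C(2^{Jm}+\log K)$ dyadic cubes $Q_l\subseteq[0,1)^m$ of side at least $2^{-J}$, and polynomials $\pi_l$ of degree at most $s$ with coefficients bounded by $C$, with the following property. If $F\in\cH_\beta([0,1]^m,B)$ and its derivatives of order $s$ have H\"older constant at most $BK^{-\beta}$, then some $\xi\in\{0,1\}^{N_0}$ satisfies
\[
\Bigl|F-\sum_{l=1}^{N_0}\xi_l1_{Q_l}\pi_l\Bigr|\le C(K2^J)^{-\beta}\quad\text{on }[0,1)^m .
\]
\end{lemma}

\pf{Lemma~\ref{le:code}}
For a dyadic cube $Q$ of side $2^{-j}$, $0\le j\le J$, let $P_Q$ be the Taylor polynomial of $F$ of degree $s$ at the lower corner $y_Q$. Then $|F-P_Q|\le C(K2^j)^{-\beta}$ on $Q$. Let $\Delta_Q$ be $P_Q$ minus the polynomial of the parent cube, with $\Delta_Q=P_Q$ for $j=0$. The sum $\sum_Q1_Q\Delta_Q$ telescopes and is within $C(K2^J)^{-\beta}$ of $F$.

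Expand $\Delta_Q$ in the basis $e_{Q,\mu}(y)=\{2^j(y-y_Q)\}^\mu$, $|\mu|\le s$. By equivalence of norms on polynomials, the coefficients are bounded by $a_j$, where $a_0=C$ and $a_j=C(K2^j)^{-\beta}$ for $j\ge1$. Divide the positive and negative parts of each coefficient by $a_j$ and keep $b_j$ binary digits, where
\[
b_0=\lceil(\beta+1)J+\beta\log_2K\rceil,\qquad b_j=\lceil(\beta+1)(J-j)\rceil\quad(j\ge1).
\]
Since $a_j2^{-b_j}\le C(K2^J)^{-\beta}2^{-(J-j)}$, the rounding errors sum to at most $C(K2^J)^{-\beta}$. List all pairs $(Q,\pm a_j2^{-i}e_{Q,\mu})$ with $1\le i\le b_j$. The list does not depend on $F$, and its length is at most $C\sum_j2^{jm}b_j\le C(2^{Jm}+\log K)$. The monomial coefficients of $a_je_{Q,\mu}$ are at most $C2^{j(|\mu|-\beta)}\le C$.\done

\begin{lemma}\label{le:one}
Let $f\in\cH_\beta([0,1]^m,B_0)$, let $\Pi$ be a probability measure on $[0,1]^m$, and let $a>0$. Let $w,L$ be powers of two, $R\ge\log_2(2wL)$ and $N=w^2LR$. There are a set $G$ with $\Pi(G^c)\le CN^{-a}$ and a program with $2w+C$ registers, length at most $L+CR$ and cost at most $CR$, which never writes to its input registers and has the following property. For $x\in G$ it maps $(x,0,\dots,0)$ to $(x,\tilde f(x),0,\dots,0)$, where $|\tilde f(x)-f(x)|\le CN^{-\beta/m}$. The constant depends only on $(\beta,m,B_0,a)$.
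\end{lemma}

\pf{Lemma~\ref{le:one}}
Put $k=\lfloor m^{-1}\log_2(w^2L)\rfloor$, $K=2^k$, $J=\lfloor m^{-1}\log_2R\rfloor$, $M=K2^J$ and $\eta=N^{-a}/M$. Then $M^m$ is of order $N$, and $k+\log N+\log(1/\eta)\le CR$. Extend $f$ to $\mathbb R^m$ with H\"older norm at most $CB_0$ (Stein, 1970, Chapter VI, Theorem 4).

For $\omega\in[0,1]$ let $x'_i=(x_i+\omega)/2$. Let $G$ be the set of $x$ for which every $x'_i$ is at distance at least $\eta$ from $M^{-1}\mathbb Z$. For fixed $x$ and uniform $\omega$, the probability that $x\notin G$ is at most $4m\eta M$. By Fubini's theorem we can fix $\omega$ so that $\Pi(G^c)\le4mN^{-a}$. From now on $x\in G$.

\emph{Step 1: locating the input.} Let $\Lambda(u)=2\min(u,1-u)$. For $0\le j\le k$, the iterate $\Lambda^j(x'_i)$ is at distance at least $\eta$ from $2^jM^{-1}\mathbb Z$. For $j<k$ this grid contains $1/2$, so
\[
\min\bigl\{\eta,\sigma(\Lambda^j(x'_i)-1/2)\bigr\}=\eta e_{ij},\qquad e_{ij}=1\{\Lambda^j(x'_i)>1/2\}.
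\]
Put $y_i=\Lambda^k(x'_i)$. Each $y_i$ is at distance at least $\eta$ from $2^{-J}\mathbb Z$. The bits $e=(e_{ij})$ determine an affine map $\phi_e$, with diagonal slopes $\pm2/K$, such that $x=\phi_e(y)$. Split the $mk$ bits into groups of at most $\log_2(wL)$ and $\log_2w$ bits. Accumulate each group by $z\gets2z+\eta e_{ij}$, multiply by $1/\eta$, and add $1$. In $O(R)$ operations this produces $y$ and integers $z_1\in[wL]$, $z_2\in[w]$ that determine $e$.

\emph{Step 2: retrieving the code.} Each $f\circ\phi_e$ satisfies the hypothesis of Lemma~\ref{le:code} with $B=CB_0$. Let $\xi(e)$ be its code, of length $N_0\le CR$. Define $\Gamma(z_1,z_2)=\sum_l2\xi_l(e)3^{-l}$, with unused entries zero. Lemma~\ref{le:table} writes this number exactly into a register $u$, with length at most $L+CR$ and cost at most $CR$.

\emph{Step 3: decoding.} Write $Q_l=\prod_i[a_{li},b_{li})$ and $\pi_l(y)=\sum_\mu\pi_{l\mu}y^\mu$. For $l=1,\dots,N_0$, perform in order
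\begin{gather*}
\xi\gets\sigma(3u-1)-\sigma(3u-2),\qquad u\gets3u-2\xi,\\
\chi\gets\min\{\eta,\ \xi,\ \sigma(y_i-a_{li}),\ \sigma(b_{li}-y_i):i\le m\},\qquad
p_\mu\gets p_\mu+\pi_{l\mu}\chi\quad(|\mu|\le s).
\end{gather*}
At the start of round $l$, $u\le1/3$ if $\xi_l(e)=0$ and $u\ge2/3$ otherwise. Thus $\xi=\xi_l(e)$, and the second assignment shifts the ternary expansion. By the position of $y$, $\chi=\eta\xi_l(e)1_{Q_l}(y)$. After the last round, multiply each $p_\mu$ by $1/\eta$. These $O(R)$ operations give $|p_\mu|\le CR$ and
\[
\Bigl|f(x)-\sum_\mu p_\mu y^\mu\Bigr|\le CM^{-\beta}\le CN^{-\beta/m}.
\]

\emph{Step 4: evaluating the polynomial.} On $[0,1]$, the function $u-\sum_{i=1}^j4^{-i}\Lambda^i(u)$ is within $4^{-j-1}$ of $u^2$ (Yarotsky, 2017, proof of Proposition 2). With $uv=|(u+v)/2|^2-|(u-v)/2|^2$ and clipping, we can multiply two numbers in $[-1,1]$ to accuracy $4^{-j}$ in $O(j)$ operations. Divide each $p_\mu$ by $CR$, multiply by the at most $s$ factors of $y^\mu$, sum, and multiply by $CR$. The error is at most $CR4^{-j}$, which is below $N^{-\beta/m}$ for some $j=O(R)$. Finally, reset the bounded number of scratch registers. The $2w$ registers of Lemma~\ref{le:table} are already zero.\done

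\end{document}
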